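# Synthesis for LTL over Finite Traces without Determinization: Exponential Time When Both Players Can Play Optimally with Exponential Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** On-the-fly synthesis for Linear Temporal Logic over finite traces (LTLf) tries to avoid a doubly exponential deterministic automaton (DFA), but its time guarantee is still the size of that automaton. We give an algorithm whose running time is bounded by what the players must remember. Consider the game in which variables are assigned one at a time and the system must announce success by a deadline. Suppose that each player has a strategy, with $s$ memory states and a free clock, that wins from every position that this player can win, for every deadline. Then our algorithm decides realizability of a specification of size $n$, and builds a controller circuit if one exists, in time $2^{O(n)}s^{O(1)}$. It is given neither the strategies nor $s$. If the memory only narrows each player's choice to $c$ candidate strategies, the time is $2^{O(cn)}s^{O(1)}$. The algorithm represents winning regions by linear automata over the two-element field. On some specifications it takes singly exponential time, while the minimal DFA and every run of forward search with state entailment are doubly exponential. Unless EXPTIME = NEXPTIME, no algorithm has a comparable bound in terms of one player's memory, of memory in the game without deadlines, or of the smallest certificate for forward search.

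## 1 Introduction

Reactive synthesis asks for a system that meets a specification whatever its environment does. For LTLf [7], the problem is 2EXPTIME-complete, and the standard solution is a reachability game on a DFA for the formula [8]. The game takes linear time, so determinization is usually regarded as the bottleneck.

Xiao, Li, Zhu, Sun, Li, Pu and Vardi [17] ask whether synthesis can do without the whole DFA. They generate states during a forward search, choose edges heuristically, and prune by semantic entailment between states. The search often ends early, but its proved bound remains the size of the automaton. The size of the *minimal* DFA can be used instead, at the price of a factor $2^{O(n)}$, by determinizing a reversed automaton [18]. One would like to go further. A DFA remembers everything needed to judge a trace, and a player may need far less to choose a good move. But searching for a strategy with $s$ states, as in bounded synthesis [11], has a worst-case cost exponential in $s$.

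We show that small strategies for *both* players can be exploited without being found. If two optimal strategies are played against each other, the rest of the play depends only on their memory states, and its outcome tells us who was winning. This places all bounded-horizon winning regions in one vector space of small dimension. Gaussian elimination then keeps their representations small without identifying the memory. Our contributions are the following.

- **A bound by memory.** If both players can play optimally from every position with $s$ memory states, synthesis takes time $2^{O(n)}s^{O(1)}$ (Corollary 5.3). The general form allows $c$ candidate strategies per memory state and takes time $2^{O(cn)}s^{O(1)}$ (Theorem 5.2). It also applies when the winning and losing states have few extremal elements under entailment.
- **A bound by nondeterministic automata.** The same algorithm is singly exponential if its number of iterations is, and if the bounded-horizon winning regions and their complements have singly exponential NFAs (Theorem 5.4).
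- **Separations.** The algorithm can be singly exponential when every run of the search of [17] is doubly exponential, and also when every explicit controller is (Theorems 6.1 and 6.2).
- **Limits.** Unless EXPTIME = NEXPTIME, the assumption on both players and the deadlines are needed, and no algorithm is competitive with the smallest certificate for forward search (Theorem 6.3).

Here "optimally" is a strong requirement. It covers every deadline and every history, including histories that contain mistakes, and it includes the decision to stop. It also covers positions in the middle of a round, although this can be dropped when there are few variables (Proposition 5.5). The algorithm is correct on all inputs; these assumptions affect only its running time.

## 2 Preliminaries

### 2.1 LTLf Synthesis

We use the usual semantics of LTLf on nonempty finite traces [7], with strong next $\mathsf X$ and the operators $\mathsf U,\mathsf F,\mathsf G$. A *specification* consists of a formula $\varphi$ and a partition of its variables into inputs $\mathcal X$ and outputs $\mathcal Y$. Fix an order $x_1,\dots,x_p$ of the variables with the outputs first. Put $\Sigma=\{0,1\}^p$ and $n=|\varphi|+p$. Let $L\subseteq\Sigma^+$ be the set of models of $\varphi$, and let $\epsilon$ be the empty sequence.

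In each round the system assigns the outputs, and then the environment assigns the inputs. The specification is *realizable* if some system strategy ensures that every resulting infinite trace has a prefix in $L$. This is the Moore setting of [17]. For the Mealy setting, list the inputs first; Sections 3–5 are unchanged.

### 2.2 State Entailment

For $u,u'\in\Sigma^*$, write $u\preceq u'$ if $uv\in L$ implies $u'v\in L$ for all $v\in\Sigma^+$. In the automaton of [17], this says that the state reached by $u$ entails the state reached by $u'$.

**Definition 2.1 (Certificate).** A *certificate* is a sequence of traces $u_1,\dots,u_t$ with $u_t\preceq\epsilon$ and the following property. For each $i$ there is an output assignment such that every letter $\sigma$ extending it satisfies $u_i\sigma\in L$, or $u_j\preceq u_i\sigma$ for some $j<i$.

Whenever the search of [17] answers "Realizable", the states it has marked as system-winning, taken in the order of marking, yield a certificate. This holds for every edge selection rule, with or without entailment.

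### 2.3 XOR Automata

We identify a language with its indicator function $\Sigma^*\to\mathbb F_2$. For a function $g$ and a word $w$, define $g/w$ by $(g/w)(u)=g(uw)$. The *rank* $\operatorname{rk}(A)$ of a language $A$ is the dimension of the span of $\{A/w\mid w\in\Sigma^*\}$. Equivalently, it is the rank over $\mathbb F_2$ of the matrix $(A(uw))_{u,w}$.

An *XOR automaton* of dimension $d$ consists of a row vector $\alpha$, a $d\times d$ matrix $T_\sigma$ for each $\sigma\in\Sigma$, and a column vector $\gamma$, all over $\mathbb F_2$. For $u=\sigma_1\cdots\sigma_i$, put $T_u=T_{\sigma_1}\cdots T_{\sigma_i}$. The automaton accepts $u$ if $\alpha T_u\gamma=1$. We use the following classical result on weighted automata over a field.

**Fact 2.2 ([12, 16]; see [13]).** The least dimension of an XOR automaton for $A$ is $\operatorname{rk}(A)$. From any XOR automaton of dimension $d$, an equivalent one of least dimension can be computed in time polynomial in $d$ and $|\Sigma|$.

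We call this computation `reduce`.

## 3 Automata Construction

The tools in this section are known, and we prove the forms that we need. The first rests on the fact that LTLf can be evaluated deterministically from right to left [5, 18].

**Lemma 3.1.** An XOR automaton for $L$ of dimension $N\le 2^n+1$ can be built in time $2^{O(n)}$. Moreover, there is a set $\mathcal F$ of at most $N$ functions $\Sigma^*\to\mathbb F_2$ that contains $L/v$ for every $v\in\Sigma^*$ and is closed under $f\mapsto f/\sigma$ for every $\sigma\in\Sigma$.

*Proof.* A *type* is a set of subformulas of $\varphi$ or the extra symbol $\bot$. Let $\mathrm{tp}(\epsilon)=\bot$, and for $v\ne\epsilon$ let $\mathrm{tp}(v)$ be the set of subformulas that $v$ satisfies. The one-step expansion laws of LTLf give polynomial-time maps $\mathrm{pre}_\sigma$ on types such that $\mathrm{tp}(\sigma v)=\mathrm{pre}_\sigma(\mathrm{tp}(v))$.

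Take one basis vector $e_\tau$ for each type. Put $\gamma=e_\bot$ and $T_\sigma e_\tau=e_{\mathrm{pre}_\sigma(\tau)}$, and let $\alpha e_\tau=1$ iff $\tau\neq\bot$ and $\varphi\in\tau$. Then $T_v\gamma=e_{\mathrm{tp}(v)}$, so the automaton accepts $L$. The functions $f_\tau(u)=\alpha T_ue_\tau$ satisfy $L/v=f_{\mathrm{tp}(v)}$ and $f_\tau/\sigma=f_{\mathrm{pre}_\sigma(\tau)}$, so they form the required set. ∎

Read as transition relations, the same matrices give $N$-state NFAs for each $L/v$. Complementing the set of initial states gives an NFA for the complement.

**Lemma 3.2.** Given XOR automata of dimensions $a$ and $b$ for $A$ and $B$, one can build in polynomial time XOR automata for $A/\sigma$, $A\cap B$ and $A\cup B$, of dimensions $a$, $ab$ and $ab+a+b$ respectively. One can also test $A=B$ in polynomial time.

*Proof.* For $A/\sigma$, replace $\gamma$ by $T_\sigma\gamma$. The Kronecker product computes the pointwise product $AB$, which is $A\cap B$. The direct sum computes $A+B$. Finally, $A\cup B=A+B+AB$, and $A=B$ iff $A+B$ reduces to dimension $0$. ∎

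The next lemma is the halving argument of Aho, Ullman and Yannakakis [1].

**Lemma 3.3.** If $A$ and its complement have NFAs with at most $t\geq1$ states, then $\operatorname{rk}(A)\le t^{1+\log_2t}$.

*Proof.* Each NFA state defines a rectangle in the matrix $(A(uw))_{u,w}$. Its rows are the words that reach the state, and its columns are the words accepted from it. Hence at most $t$ all-one rectangles cover the ones, and at most $t$ all-zero rectangles cover the zeros.

Let $F(b)$ be the largest rank of a submatrix whose zeros are covered by at most $b$ of the all-zero rectangles. Clearly $F(0)\le1$. Fix such a submatrix and its $b\ge1$ all-zero rectangles. Two disjoint rectangles share no row or share no column. Call an all-one rectangle *horizontal* if it shares no row with at least $b/2$ of the fixed rectangles. Otherwise call it *vertical*; it then shares no column with at least $b/2$ of them.

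Assign each row that belongs to a horizontal rectangle to one such rectangle. Within the remaining rows, assign each column that belongs to a vertical rectangle to one such rectangle. This gives at most $t$ disjoint strips that together contain all the ones. Each strip meets at most $\lfloor b/2\rfloor$ of the fixed rectangles. Thus $F(b)\le t\,F(\lfloor b/2\rfloor)$, and the bound follows. ∎

## 4 Deadline Games

### 4.1 What a Deadline Game Is

As in [9], the players assign one variable at a time. As with the terminating transducers of [4], the system announces the end of the trace.

**Definition 4.1 (Deadline Game).** A *position* is a triple $(u,k,\beta)$. Here $u\in\Sigma^*$ is the history, $k\ge1$ is the number of rounds available including the current one, and $\beta\in\{0,1\}^{\le p}$ is the part of the current letter assigned so far.

- If $|\beta|<p$, the owner of $x_{|\beta|+1}$ appends a bit to $\beta$.
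- If $|\beta|=p$, the system may *stop*, and it then wins iff $u\beta\in L$. If $k>1$, it may instead *continue* to $(u\beta,k-1,\epsilon)$.

The game is finite, so each position has exactly one winner. The *region* $R_{k,\beta}$ is the set of histories $u$ such that the system wins $(u,k,\beta)$. We write $R_k=R_{k,\epsilon}$ and $R_0=\emptyset$. Backward induction gives, for $\sigma\in\Sigma$ and $|\beta|<p$,

$$
R_{k,\sigma}=(L\cup R_{k-1})/\sigma,\qquad
R_{k,\beta}=\begin{cases}R_{k,\beta0}\cup R_{k,\beta1}&\text{if }x_{|\beta|+1}\in\mathcal Y,\\ R_{k,\beta0}\cap R_{k,\beta1}&\text{if }x_{|\beta|+1}\in\mathcal X.\end{cases}\tag{1}
$$

In the notation of [17], $R_k$ is the set of traces that lead into $SWin^k$.

### 4.2 How to Reduce Synthesis to Deadline Games

The *depth* $K$ of a specification is the least $k\ge1$ such that $\epsilon\in R_k$ or $R_k=R_{k-1}$.

**Lemma 4.2.** We have $R_0\subseteq R_1\subseteq\cdots$, and the depth $K$ is finite. The specification is realizable iff $\epsilon\in R_K$.

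*Proof.* By (1), $R_k$ is obtained from $R_{k-1}$ by a monotone operator that does not depend on $k$. So the sequence increases, and it is constant after its first repetition. Histories that reach the same state of the minimal DFA of $L$ lie in the same regions, so a repetition occurs.

If $\epsilon\in R_k$, a winning strategy from $(\epsilon,k,\epsilon)$ realizes the specification. Conversely, fix a realizing strategy. The finite input sequences that have not yet produced a prefix in $L$ form a finitely branching tree with no infinite branch. By König's lemma this tree is finite. Stopping at the first success therefore wins $(\epsilon,k,\epsilon)$ for some $k$. By the first paragraph, $\epsilon$ lies in some $R_k$ iff it lies in $R_K$. ∎

### 4.3 How to Measure Memory

A *memory structure* is a DFA over $\Sigma$ without accepting states. We write $\mu(u)$ for the state reached on $u$.

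A *strategy with $s$ states* consists of a memory structure with $s$ states and a function that chooses the move at $(u,k,\beta)$ from $(\mu(u),k,\beta)$. The clock $k$ and the partial letter $\beta$ are not counted as memory. The strategy is *uniform* if it wins from every position that its player can win. This is what we mean by optimal play.

We prove our theorem under a weaker condition. The moves available from $(u,k,\beta)$ do not depend on $u$; only the outcome does. A *plan* for $(k,\beta)$ is an arbitrary function that chooses a player's next move from the moves made since that position. A plan cannot see $u$, but its size is unrestricted.

**Definition 4.3 (Cover).** For $s,c\geq1$, an *$(s,c)$-cover* consists of a memory structure with $s$ states and, for each triple $(q,k,\beta)$, a list of $c$ system plans and a list of $c$ environment plans. For every position $(u,k,\beta)$, the winner's list for $(\mu(u),k,\beta)$ must contain a plan that wins from that position.

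A cover need not say who the winner is or which plan works.

**Lemma 4.4.** Each of the following conditions gives a cover.

1. If the minimal DFA of $L$ has $m$ states, there is an $(m,1)$-cover.
2. If the players have uniform strategies with $s_1$ and $s_2$ states, there is an $(s_1s_2,1)$-cover.
3. If, up to mutual entailment, each region has at most $c$ $\preceq$-minimal elements and its complement has at most $c$ $\preceq$-maximal elements, there is a $(1,c)$-cover.

*Proof.* (1) Histories that reach the same DFA state have the same winning plans.

(2) Take the product of the two memory structures. Each strategy, started in a given memory state, is a plan.

(3) If $u\preceq u'$, a system plan that wins $(u,k,\beta)$ also wins $(u',k,\beta)$. Likewise, an environment plan that wins $(u',k,\beta)$ also wins $(u,k,\beta)$. There are finitely many classes of mutual entailment, so it suffices to list one winning plan for each extremal class. Short lists are padded arbitrarily. ∎

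The next theorem is the central step.

**Theorem 4.5.** Suppose that there is an $(s,c)$-cover, and let $D=s(N+1)^{2c-1}$. Then every region has rank at most $D$, and $K\le D+1$.

*Proof.* Let $V$ be the span of the functions

$$
u\mapsto[\mu(u)=q]\cdot f_1(u)\cdots f_j(u),
$$

where $q$ is a memory state, $0\le j\le 2c-1$, and $f_1,\dots,f_j\in\mathcal F$. Then $\dim V\le D$. The function $u\mapsto[\mu(u\sigma)=q]$ is the sum of the functions $[\mu(u)=q']$ over the $\sigma$-predecessors $q'$ of $q$. Together with Lemma 3.1, this shows that $V$ is closed under $g\mapsto g/\sigma$.

*Every region belongs to $V$.* Fix $(q,k,\beta)$. Play the $i$-th system plan against the $j$-th environment plan, and let $v_{ij}\in\Sigma^+$ be the trace appended to the history. It does not depend on the history. For $u$ with $\mu(u)=q$, consider the $c\times c$ matrix

$$
B_u(i,j)=L(uv_{ij})=(L/v_{ij})(u).
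$$

If the system wins $(u,k,\beta)$, one of its plans wins against every opponent, so $B_u$ has a row of ones. If the environment wins, $B_u$ has a column of zeros.

We can tell these cases apart by reading few entries. Start at $(i,j)=(1,1)$. If the current entry is $0$, increase $i$; otherwise increase $j$. If $i$ exceeds $c$, every row contains a zero, so the environment is the winner. If $j$ exceeds $c$, every column contains a one, so the system is the winner. At most $2c-1$ entries are read.

Thus, on histories with $\mu(u)=q$, membership in $R_{k,\beta}$ is given by a decision tree of depth at most $2c-1$ whose tests belong to $\mathcal F$. The function of this tree is a sum over its accepting leaves. Each summand is a product of at most $2c-1$ factors of the form $f$ or $1+f$ with $f\in\mathcal F$. Multiplying by $[\mu(u)=q]$ and summing over $q$ gives $R_{k,\beta}\in V$.

*The two bounds.* All functions $R_{k,\beta}/w$ lie in $V$, so $\operatorname{rk}(R_{k,\beta})\le D$. By the definition of depth,

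$$
\emptyset=R_0\subsetneq R_1\subsetneq\dots\subsetneq R_{K-1}.
$$

In a nonempty sum of distinct functions among $R_1,\dots,R_{K-1}$, let $k$ be the largest index. The sum equals $1$ on $R_k\setminus R_{k-1}$. These functions are therefore linearly independent in $V$, and $K-1\le D$. ∎

## 5 LTLf Synthesis by Linear Algebra

### 5.1 Approach Overview

We evaluate (1) directly on sets of histories. Each set is stored as an XOR automaton and reduced after every operation. Forward search discards a state when entailment makes it redundant. The reduction used here discards a coordinate when linear dependence makes it redundant. By Fact 2.2, the resulting dimension depends only on the language. A cover therefore bounds the cost merely by existing.

### 5.2 Algorithm

All set operations below are those of Lemma 3.2, and `R[k]` abbreviates `R[k,ε]`.

```
Algorithm 1: LTLf synthesis with XOR automata
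Input:  a specification (φ, X, Y)
Output: Realizable or Unrealizable

 1  L := the automaton of Lemma 3.1;  R[0] := ∅
 2  for k = 1, 2, ... do
 3      S := reduce(L ∪ R[k−1])
 4      for each σ ∈ Σ do R[k,σ] := reduce(S/σ)
 5      for j = p−1 down to 0 and each β ∈ {0,1}^j do
 6          if x_(j+1) is an output
 7              then R[k,β] := reduce(R[k,β0] ∪ R[k,β1])
 8              else R[k,β] := reduce(R[k,β0] ∩ R[k,β1])
 9      if ε ∈ R[k] then return Realizable
10      if R[k] = R[k−1] then return Unrealizable
```

### 5.3 Theoretical Analysis of the Algorithm

**Lemma 5.1.** Algorithm 1 decides realizability. If $r\ge1$ bounds the ranks of all regions $R_{k,\beta}$ with $k\le K$, it runs in time $K\cdot2^{O(n)}r^{O(1)}$. For a realizable specification, a winning controller can be built as a sequential Boolean circuit within the same bound.

*Proof.* Correctness follows from (1) and Lemma 4.2. There are $K$ iterations, each with $O(2^p)$ operations. By Fact 2.2, every stored region has dimension at most $r$. By Lemma 3.2, every argument of `reduce` has dimension $O((r+N)^2)$. This gives the time bound.

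The controller keeps a countdown $k$, initially $K$. For $L$ and for each stored region, it also keeps the vector $\alpha T_u$ of the current history $u$. These vectors are updated by matrix multiplication, and they decide membership of $u$ in each language.

The controller maintains the invariant $u\in R_{k,\beta}$. At an output variable it chooses a bit that preserves the invariant, which is possible by (1). At an input variable both bits preserve it. At the end of a round with letter $\sigma$, it stops if $u\sigma\in L$. Otherwise $u\sigma\in R_{k-1}$, so $k>1$ and it continues. It therefore succeeds within $K$ rounds. The circuit has $2^{O(n)}r^{O(1)}$ gates for each value of $k$. ∎

In what follows, all time bounds for Algorithm 1 include the construction of this circuit.

**Theorem 5.2 (Main Theorem).** On every specification that has an $(s,c)$-cover, Algorithm 1 runs in time $2^{O(cn)}s^{O(1)}$.

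*Proof.* Apply Lemma 5.1 with the bounds of Theorem 4.5, where $D\leq s\cdot2^{O(cn)}$. ∎

**Corollary 5.3.** If both players have uniform strategies with at most $s$ states in the deadline game, Algorithm 1 runs in time $2^{O(n)}s^{O(1)}$.

*Proof.* Combine Lemma 4.4(2) with Theorem 5.2. ∎

By Lemma 4.4(1), the running time is also always polynomial in $2^n$ and the size of the minimal DFA. Our second bound makes no assumption about strategies.

**Theorem 5.4.** Suppose that every region $R_{k,\beta}$ with $k\le K$ and its complement have NFAs with at most $t$ states. Then Algorithm 1 runs in time $K\cdot2^{O(n+\log^2t)}$.

*Proof.* Combine Lemmas 3.3 and 5.1. ∎

With few variables, nothing needs to be assumed about positions inside a round.

**Proposition 5.5.** If the hypothesis of Theorem 5.2 or Theorem 5.4 is assumed only for $\beta=\epsilon$, its time bound holds when raised to the power $O(2^p)$. In particular, singly exponential bounds remain singly exponential when $p=O(\log n)$.

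*Proof.* Theorem 4.5 treats each $\beta$ separately, and its bound on $K$ uses only $\beta=\epsilon$. So in either case the earlier rank bound $r_0$ holds for $R_0,\dots,R_K$, and in the first case the bound on $K$ also holds. By Lemma 3.2, $\operatorname{rk}(R_{k,\sigma})+1\le(N+1)(r_0+1)$ for $k\leq K$. Each of the $p$ levels of unions and intersections at most squares this bound. Apply Lemma 5.1 with $r=((N+1)(r_0+1))^{2^p}$. ∎

## 6 Separations and Limits

All examples use a standard device: a table is written along the trace, and the end of the trace refers to some of its entries (cf. [4, 5]). Let $\ell\ge1$ and $M=2^\ell$. Put $\mathit{last}=\neg\mathsf X\,\mathit{true}$ and $\mathit{end}(\chi)=\mathsf F(\mathit{last}\wedge\chi)$. The outputs $d_0,\dots,d_\ell$ form a binary counter:

$$
\mathit{Count}=\bigwedge_j\neg d_j\ \wedge\ \mathsf G(\mathit{last}\leftrightarrow d_\ell)\ \wedge\ \mathsf G\Big(\neg\mathit{last}\to\bigwedge_j\big(\mathsf Xd_j\leftrightarrow(d_j\oplus\textstyle\bigwedge_{i<j}d_i)\big)\Big).
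$$

Its models consist of rounds $0,\dots,M$, with counter value $i$ in round $i$. For a data variable $z$ and an address $a=(a_0,\dots,a_{\ell-1})$, let

$$
\mathit{Val}(a)=\mathsf F\Big(\neg\mathit{last}\wedge z\wedge\bigwedge_{j<\ell}\big(d_j\leftrightarrow\mathit{end}(a_j)\big)\Big).
$$

On models of $\mathit{Count}$, this says that $z$ held in the round named by the final value of $a$.

A history is *legal* if it has at most $M$ letters and its counter values are correct. Its *data* is its sequence of $z$-values. A position $(u,k,\beta)$ is *on track* if $u$ is legal, the counter bits in $\beta$ agree with $|u|$, and $|u|+k\ge M+1$. If a formula implies $\mathit{Count}$, the system loses every play from a position that is not on track.

### 6.1 Comparison with Explicit-State Methods

**Theorem 6.1.** There are realizable specifications of size polynomial in $\ell$ on which both players have uniform strategies with $O(2^\ell)$ states, so that Algorithm 1 takes time $2^{\mathrm{poly}(\ell)}$. Their minimal DFAs have at least $2^{2^\ell}$ states, and all their certificates have at least $2^{2^\ell}$ members.

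*Proof.* Let $z$ be the only input, let $e$ be the last output, and take

$$
\mathit{Count}\wedge\big((\mathit{end}(e)\leftrightarrow z)\vee(\mathit{end}(b)\leftrightarrow\mathit{Val}(a))\big).
$$

Let the system remember $\min(|u|,M+1)$ and the first data bit. It keeps the counter correct, sets $e$ to the remembered bit, and stops in round $M$ or when forced to. This wins from every on-track position, except possibly those in round $M$ where $e$ is already assigned. At those positions all outputs are fixed, the last value of $z$ is irrelevant, and only stopping can win. Hence, wherever this strategy does not win, the system loses every play. So this strategy is uniform, and so is every environment strategy.

We claim that if $u$ is legal and $u\preceq u'$, then $u'$ is legal and has the same data. Some nonempty $v$ has $uv\in L$, so $u'v\in L$. Thus $u'$ is legal and $|u'|=|u|$. Suppose that their data $w$ and $w'$ differ at index $i$. Complete both by the same suffix, with a correct counter and with $a=i$, $b=w_i$ and $e=1-w'_0$ in the last round. The completion of $u$ is a model and that of $u'$ is not, which is a contradiction.

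The claim gives $2^M$ distinct DFA states. Now take a certificate. By induction on the index, each member has a nonempty completion in $L$, so each member is legal. By the claim, the last member is $\epsilon$. Suppose that a member $u_i$ has data $w$ with $|w|<M$. Its one-letter extensions are too short to be models. By Definition 2.1 and the claim, there are members with data $w0$ and $w1$. Hence all $2^M$ data strings of length $M$ occur. ∎

**Theorem 6.2.** There are realizable specifications of size polynomial in $\ell$ on which Algorithm 1 takes time $2^{\mathrm{poly}(\ell)}$, although every Moore machine realizing them has at least $2^{2^\ell-1}$ states.

*Proof.* Let $z$ and $a$ be inputs and $b$ an output. Take $\mathit{Count}\wedge(\mathit{end}(b)\leftrightarrow\mathit{Val}'(a))$, where $\mathit{Val}'$ uses $\mathsf F(\mathsf X\,\mathit{last}\wedge a_j)$ in place of $\mathit{end}(a_j)$. The environment names an entry in round $M-1$, and the system must return it in round $M$.

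Two different data strings of length $M-1$ must lead to different machine states. Otherwise the environment names an entry where they differ and gets the same answer in both cases.

The system wins from every on-track position unless it has already assigned the wrong value to $b$ in round $M$. So $K=M+1$. Each region is the union of a language with a DFA of at most $M+2$ states and at most one language $L/\sigma$. Both it and its complement therefore have NFAs with $O(MN)$ states. Theorem 5.4 applies. ∎

### 6.2 Limits of the Guarantees

In the *game without deadlines*, the component $k$ is dropped, the system may always continue, and the environment wins infinite plays. Uniform strategies for this game are defined as before.

**Theorem 6.3.** Fix any one of the conditions below. Suppose that a deterministic algorithm decides realizability and runs in time $2^{\mathrm{poly}(n+\log t)}$ whenever the condition holds for $t$. Then EXPTIME = NEXPTIME.

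1. There is a certificate with at most $t$ members.
2. The system has a uniform strategy with at most $t$ states.
3. The environment has a uniform strategy with at most $t$ states.
4. Both players have uniform strategies with at most $t$ states in the game without deadlines.
5. $K\le t$, and all regions have NFAs with at most $t$ states.
6. $K\le t$, and the complements of all regions have NFAs with at most $t$ states.
7. $K\le t$, and the regions $R_{k,\epsilon}$ and their complements have NFAs with at most $t$ states.

*Proof.* We use Succinct 3SAT, which is NEXPTIME-complete [15]. An instance is a circuit $C$ that maps each clause index to three addresses $a^1,a^2,a^3\in\{0,1\}^\ell$ and three bits $b^1,b^2,b^3$. An assignment $w\in\{0,1\}^M$ satisfies the clause if $w_{a^j}=b^j$ for some $j$. The question is whether one assignment satisfies all clauses.

Introduce a *query variable* for each input, gate and output of $C$. Let $\theta$ be a propositional formula saying that these variables describe a correct evaluation of $C$. Put

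$$
\mathit{Ok}=\mathit{end}(\theta)\to\bigvee_{j=1}^3\big(\mathit{end}(b^j)\leftrightarrow\mathit{Val}(a^j)\big).
$$

We form three specifications of size polynomial in $|C|$.

- In $\psi=\mathit{Count}\wedge\mathit{Ok}$, the variable $z$ is an output and the query variables are inputs. The system writes an assignment, and the environment then names a clause. So $\psi$ is realizable iff the instance is satisfiable.
- In $\psi'=\mathit{Count}\wedge\neg\mathit{Ok}$, the variable $z$ is an input and the query variables are outputs. So $\psi'$ is realizable iff the instance is unsatisfiable.
- The formula $\mathsf F\psi$, with the partition of $\psi$, is realizable iff the instance is satisfiable. For the nontrivial direction, if the instance is unsatisfiable, the environment names in every round a clause violated by the preceding $M$ data bits, once there are that many.

For each condition we show that one of these specifications meets it with $t=2^{\mathrm{poly}(|C|)}$, either on all satisfiable instances or on all unsatisfiable ones. This suffices. Run the assumed algorithm for the corresponding exponential time. If it halts, its answer decides the instance. If it does not, the instance is of the other kind.

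*Conditions 1 and 4.* Let $w$ be a satisfying assignment. For $0\le i\le M$, let $u^{(i)}$ be a legal history whose data is the first $i$ bits of $w$. Inputs before the last round do not affect $\psi$, so $u^{(M)},\dots,u^{(0)}$ is a certificate for $\psi$.

For $\mathsf F\psi$, use the memory states $0,\dots,M$, starting in $0$. In state $i$, prescribe the counter value $i$ and the data bit $w_i$, with $w_M=0$. The memory moves to $i+1$ if $i<M$ and the letter read has the prescribed outputs. Otherwise it moves to $0$. The system plays the prescribed outputs, and it stops exactly when a letter with the prescribed outputs is completed in state $M$.

From any position it stops within $M+2$ rounds, and the last $M+1$ letters then satisfy $\psi$. So the strategy is uniform in the game without deadlines. The environment has no winning position in that game, so all its strategies are uniform.

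*Conditions 2, 6 and 7.* Let the instance be unsatisfiable, and consider $\psi$. If no input of the current round has been assigned, the environment can still name a violated clause in the final round. So $R_{k,\beta}=\emptyset$ whenever $|\beta|\le|\mathcal Y|$. In particular, every $R_k$ is empty and $K=1$, which gives condition 7.

Continuing never wins, and no output remains to be chosen at any position that the system wins. So a one-state strategy that always stops is uniform, which gives condition 2. For $|\beta|>|\mathcal Y|$, the region $R_{k,\beta}$ is the intersection of the languages $L/\sigma$ over the letters $\sigma$ that extend $\beta$. Its complement has an NFA with at most $2^pN$ states, which gives condition 6.

*Conditions 3 and 5.* Let the instance be unsatisfiable, and consider $\psi'$. The system wins every on-track position with $|u|<M$ by eventually naming a violated clause. Hence $K=M+1$. When $|u|=M$, the remaining input is irrelevant, so the system wins iff $u\sigma\in L$ for some $\sigma$ extending $\beta$.

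Thus the environment wins a position only if it wins every play from it. Every environment strategy is therefore uniform, which gives condition 3. Each region is the union of a language with a DFA of at most $M+2$ states and at most $2^p$ languages $L/\sigma$. This gives condition 5. ∎

## 7 Related Work

**Forward and backward LTLf synthesis.** The on-the-fly method of [17] and its linear-time refinement in [9] solve a game on explicitly generated states. Zhu et al. [18] obtain the minimal DFA by determinizing a reversed automaton, which gives the bound $2^{O(n)}m$ for a minimal DFA with $m$ states. This is the closest earlier guarantee that we know. Theorem 5.2 recovers it up to a polynomial, and Theorem 6.1 shows that the new parameter can be exponentially smaller.

**Small strategies and winning regions.** Bounded synthesis [11] searches for one player's strategy by constraint solving. Antichain methods [10] store the extremal elements of winning regions, and Neider and Topcu [14] learn winning sets as DFAs. Colcombet, Fijalkow and Horn [6] characterize the memory that a safety objective requires over all arenas, whereas our parameter concerns the one game defined by the specification. We know of no earlier LTLf synthesis algorithm whose time is polynomial in $2^n$ and the memory of uniform strategies. Theorem 6.3(1) is in the spirit of the non-automatability of resolution [3], though its proof is much simpler.

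**Linear representations.** Minimization of weighted automata is due to Schützenberger [16], and the rank characterization is in [12]. Angluin et al. [2] propose automata over $\mathbb F_2$ as representations of temporal properties and study their Boolean operations. Lemma 3.3 comes from communication complexity [1], and the row-and-column elimination in Theorem 4.5 is a folklore search technique. The new step is to show that a cover bounds both the rank of every winning region and the number of iterations.

## 8 Concluding Remarks

A doubly exponential DFA does not by itself make LTLf synthesis doubly exponential. Singly exponential time suffices whenever both players have uniform strategies of singly exponential memory in the deadline game.

The algorithm complements forward search. It can spend time on complicated regions that a fortunate search never enters, and we have not evaluated it experimentally. We also leave two questions open. The first is whether Corollary 5.3 holds for arbitrarily many variables when uniformity is required only at the start of a round. The second is whether another algorithm can avoid the exponential dependence on $c$ in Theorem 5.2.
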